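\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A short proof of the Berry--Esseen bound\\ behind model-free screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker, Taupin and Tocquet justify their screening procedure by a Berry--Esseen inequality for the least squares slope, studentized by White's variance estimator. Their rate is $n^{-1/2}\log n$, under moments of order 12. We give a two-page proof whose only non-elementary input is the classical Berry--Esseen theorem. It yields the rate $n^{-1/2}$ under moments of order 8, with an explicit bound that implies theirs, constants included. We then derive the Sure Screening Property and the control of the False Positive Rate. As a complement, we answer their question on moments of order 6.
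\end{abstract}

\tableofcontents

\section{Introduction, aims and notation}

Consider $n$ independent copies $(X_i,Y_i)$ of a square integrable pair $(X,Y)$. Write $\tilde X=X-\E X$ and $\tilde Y=Y-\E Y$, and denote standard deviations by $\sigma_X$, $\sigma_Y$, and so on. Assuming $\sigma_X>0$, put
\[
\tau=\frac{\Cov(X,Y)}{\sigma_X^2},\qquad \varepsilon=\tilde Y-\tau\tilde X,\qquad \varepsilon_i=\tilde Y_i-\tau\tilde X_i .
\]
Then $\E\varepsilon=\E(\tilde X\varepsilon)=0$, and no other relation between $X$ and $\varepsilon$ is postulated. We suppose throughout that $0<\|\tilde X\varepsilon\|_2<\infty$, where $\|\cdot\|_r$ is the $L^r$ norm.

For a sample $a=(a_1,\dots,a_n)$, let
\[
\overline a=\frac1n\sum_{i=1}^na_i,\qquad |a|_n=\Big(\frac1n\sum_{i=1}^na_i^2\Big)^{1/2}.
\]
Products and powers of samples are taken coordinatewise. With $u_i=X_i-\overline X$ and $s=|u|_n$, the estimated slope, the residuals, White's variance estimator \cite{White} and the studentized slope are
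\[
\hat\tau=\frac{\overline{uY}}{s^2},\qquad
\hat\varepsilon_i=Y_i-\overline Y-\hat\tau u_i,\qquad
\hat v=\frac{|u\hat\varepsilon|_n^2}{s^4},\qquad
T_n=\frac{\sqrt n(\hat\tau-\tau)}{\sqrt{\hat v}} .
\]
A statistic whose denominator vanishes may be given any value. For a real random variable $T$ we set
\[
\Delta(T)=\sup_{x\in\R}|\Prob(T\le x)-\Phi(x)|,
\]
where $\Phi$ is the standard normal distribution function.

Dedecker, Taupin and Tocquet \cite{DTT} study the screening rule of \cite{DGT}, which retains an explanatory variable $X$ when $\sqrt n|\hat\tau|/\sqrt{\hat v}$ exceeds a Gaussian quantile. Their main result \cite[Proposition 2.1]{DTT} reads
\begin{equation}\label{DTT}
\Delta(T_n)\le \frac{\log n}{\sqrt n}H_1+\frac{H_2}{\sqrt n}+\frac{H_3}{\sqrt{n\log n}}+\frac{H_4}{n}+\frac{H_5}{n^{3/2}} .
\end{equation}
Here $H_1,\dots,H_5$ are explicit nonnegative combinations of moment ratios \cite[(5.12)--(5.16)]{DTT}. Apart from degenerate cases, they are finite when $X$ and $Y$ have moments of order 12. The proof expands $|u\hat\varepsilon|_n^2$ and bounds the tail of each resulting term at two different thresholds. This takes about twenty pages.

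Our aim is a short proof of \eqref{DTT}. It rests on two observations. First, $|u\hat\varepsilon|_n$ is a norm, so a single triangle inequality replaces the residuals by the errors. Second, the difference between $T_n$ and its linear part is then bounded by a \emph{convex} function of empirical means. Such a function is at most the larger of its values on the two halves of the sample. Conditionally on one half, its value there is a constant, and the classical Berry--Esseen theorem applies to the other half. Only the expectation of the bound is therefore needed, and no logarithm appears.

There are other routes to results of this kind. The statistic $T_n/\sqrt n$ is a smooth function of empirical moments of degree at most 4. Under moments of order 12, the rate $n^{-1/2}$ can thus be drawn from the delta method bounds of Pinelis and Molzon \cite{PM}. These rely on Stein's method, through the randomized concentration inequality of Chen and Shao \cite{CS}. In our proof, the ten-line argument for Lemma \ref{half} takes the place of that theory. Regression in increasing dimension is treated in \cite{KRW} and \cite{CKR}. The first of these papers also starts from deterministic perturbation bounds, and its estimates carry logarithmic factors.

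The ingredients of Lemma \ref{half} have precedents. Comparing two distribution functions through a random interval is the starting point of \cite{CS}. Setting aside a part of the sample, on which the statistic behaves like a sum, is an old device for $U$-statistics and symmetric statistics \cite{CJ,vZ}. The closest argument known to us is that of Jirak \cite[Section 8]{Jirak}, who combines the random interval with a union bound over a few blocks to handle weakly dependent sums. In our setting, convexity is what attaches the whole remainder to a single block.

Section \ref{sec2} states the two lemmas and the Berry--Esseen bound, and Section \ref{sec3} gives the consequences for screening. All proofs are in Section \ref{sec4}. The proof of \eqref{DTT} occupies Subsections \ref{pflemmas}--\ref{pfcor}.

\section{Berry--Esseen bound for the studentized slope}\label{sec2}

We begin with the two lemmas. The first is probabilistic and has nothing to do with regression.

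\begin{Lemma}\label{half}
Let $n\ge9$, and let $(W_i,Z_i)_{1\le i\le n}$ be i.i.d.\ in $\R\times\R^d$, with $\E W_1=0$, $\E W_1^2=1$ and $\rho=\E|W_1|^3<\infty$. Put $S=\sqrt n\,\overline W$ and $\overline Z_m=m^{-1}\sum_{i=1}^mZ_i$. Let $Q:\R^d\to[0,\infty)$ be convex, with
\[
\E\, Q(\overline Z_m)\le\delta\qquad\text{for } m=\lfloor n/2\rfloor \text{ and } m=\lceil n/2\rceil .
\]
If a random variable $T$ satisfies $|T-S|\le Q(\overline Z_n)$ on an event $B$, then
\[
\Delta(T)\le\frac{7\rho}{\sqrt n}+2.4\,\delta+\Prob(B^c).
\]
\end{Lemma}

The second is deterministic. It compares
\[
D=|u\hat\varepsilon|_n\qquad\text{and}\qquad V=|\tilde X\varepsilon|_n .
\]

\begin{Lemma}\label{resid}
If $s>0$, then
\[
|D-V|\le|\overline X-\E X|\,|\varepsilon|_n+|\overline\varepsilon|\,s+|\hat\tau-\tau|\,|u^2|_n .
\]
\end{Lemma}

Our bounds involve the scale-free ratios
\begin{equation}\label{ratios}
\rho=\frac{\|\tilde X\varepsilon\|_3^3}{\|\tilde X\varepsilon\|_2^3},\qquad
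\lambda=\frac{\|\tilde X\varepsilon\|_4^2}{\|\tilde X\varepsilon\|_2^2},\qquad
\kappa=\frac{\|\tilde X\|_4^2}{\sigma_X^2},\qquad
\omega=\frac{\sigma_X\sigma_\varepsilon}{\|\tilde X\varepsilon\|_2},\qquad
\theta=\kappa+\omega .
\end{equation}
H\"older's inequality gives $\kappa\ge1$ and $1\le\rho\le\lambda$. Here is the main result.

\begin{Proposition}\label{main}
If $\lambda$ and $\kappa$ are finite, then for every $n\ge1$,
\[
\sup_{x\in\R}\left|\Prob\left(\frac{\sqrt n(\hat\tau-\tau)}{\sqrt{\hat v}}\le x\right)-\Phi(x)\right|\le\frac{20\lambda+400\,\theta}{\sqrt n}.
\]
\end{Proposition}

Moments of order 8 for $X$ and $Y$ suffice for the hypothesis. We have not optimized the numerical factors, but they are small enough to give \eqref{DTT} with its original constants, even after deleting its last three terms.

\begin{Corollary}\label{cor}
Let $H_1$ and $H_2$ be the constants of \cite[(5.12), (5.13)]{DTT}, assumed finite. Then, for every $n\ge1$,
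\[
\Delta(T_n)\le\frac{\log n}{\sqrt n}H_1+\frac{H_2}{\sqrt n}.
\]
\end{Corollary}

In \cite[Section 2]{DTT} the authors ask whether the rate $n^{-1/2}\log n$ persists under moments of order 6, where their method gives $n^{-1/5}\log n$. They point to the theorem of Bentkus and G\"otze \cite{BG}, and identify the residuals as the obstacle to using it. Lemma \ref{resid} removes this obstacle.

\begin{Proposition}\label{six}
If $X$ and $Y$ have moments of order $6$, then $\Delta(T_n)\le Cn^{-1/2}\log n$ for $n\ge2$. The constant $C$ depends only on an upper bound for $\rho$, $\omega$, $\|\tilde X\|_6/\sigma_X$ and $\|\varepsilon\|_3/\sigma_\varepsilon$.
\end{Proposition}

This complement is the only place where \cite{BG} is used.

\section{Guarantees for the screening rule}\label{sec3}

We now observe $n$ independent copies of $(Y,X^{(1)},\dots,X^{(p)})$. An index $j$ marks the quantities attached to the pair $(X^{(j)},Y)$. Fix $q\in(0,1)$ and put $\gamma=\Phi^{-1}(1-q/2)$. The target set and the selected set are
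\[
\M^*=\{j:\tau_j\ne0\},\qquad
\widehat\M=\Big\{j:\frac{\sqrt n|\hat\tau_j|}{\sqrt{\hat v_j}}\ge\gamma\Big\}.
\]

\subsection{Sure Screening Property}

\begin{Proposition}\label{ssp}
Suppose that $\rho_j$ and $\kappa_j$ are finite for $j\in\M^*$, and let
\[
t_j=\frac{\sqrt n\,\sigma_{X^{(j)}}^2|\tau_j|}{2\sqrt2\,\|\tilde X^{(j)}\varepsilon^{(j)}\|_2}.
\]
Then, with $x_+=\max(x,0)$,
\[
\Prob(\M^*\subset\widehat\M)\ge1-\sum_{j\in\M^*}\left(\exp\big(-(t_j-\gamma)_+^2\big)+\frac{33\rho_j+105\,\theta_j}{\sqrt n}\right).
\]
\end{Proposition}

Moments of order 6 suffice here. By \eqref{compare} below, $33\rho+105\theta$ is at most the constant $G_1$ of \cite[(5.8)]{DTT}. We thus recover \cite[Proposition 3.1]{DTT}, provided that its term $\exp(-(t_j-\gamma)^2/4)$ is read with a positive part. This reading is necessary. Indeed, take $p=1$ and $Y=X/n+\varepsilon$, with $X$ and $\varepsilon$ independent and standard normal. The selection probability tends to $q$, which is less than $1-e^{-\gamma^2/4}$ for small $q$.

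\subsection{False Positive Rate}

\begin{Proposition}\label{fpr}
Let $\M_0=\{1,\dots,p\}\setminus\M^*$ be nonempty. Then
\[
\left|\E\left[\frac{|\M_0\cap\widehat\M|}{|\M_0|}\right]-q\right|
\le2\max_{j\in\M_0}\Delta(T_{n,j})
\le\max_{j\in\M_0}\frac{40\lambda_j+800\,\theta_j}{\sqrt n}.
\]
\end{Proposition}

The first inequality and Corollary \ref{cor} give \cite[Proposition 3.2]{DTT}. Under moments of order 6, one may insert Proposition \ref{six} instead.

\section{Proofs}\label{sec4}

\subsection{Known results and normalization}\label{known}

In the next two theorems, $W_1,\dots,W_n$ are i.i.d.\ with mean 0 and variance 1. The first is the only outside result needed for Proposition \ref{main} and Corollary \ref{cor}. It holds with the constant $0.7975$ by van Beek \cite{vB}; we round this up to 1.

\begin{Theorem}[Berry--Esseen]\label{BE}
$\Delta(\sqrt n\,\overline W)\le\E|W_1|^3/\sqrt n$.
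\end{Theorem}

\begin{Theorem}[Bentkus--G\"otze \cite{BG}]\label{BG}
There is an absolute constant $c$ such that
\[
\Delta\big(\sqrt n\,\overline W/|W|_n\big)\le c\,\E|W_1|^3/\sqrt n .
\]
\end{Theorem}

For Propositions \ref{six} and \ref{ssp} we also use the Gaussian bound $2(1-\Phi(y))\le e^{-y^2/2}$ for $y\ge0$, and the von Bahr--Esseen inequality \cite{vBE}. The latter says that $\E|\overline\zeta|^{3/2}\le2\,\E|\zeta_1|^{3/2}/\sqrt n$ for centered i.i.d.\ $\zeta_i$. If the $\xi_i\ge0$ are i.i.d.\ with mean 1, then $\E|\xi_1-1|^{3/2}\le2\,\E\xi_1^{3/2}$, and hence
\begin{equation}\label{vbe}
\Prob(|\overline\xi-1|>y)\le\frac{4\,\E\xi_1^{3/2}}{y^{3/2}\sqrt n}\qquad(y>0).
\end{equation}

Replacing $(X,Y)$ by $(\tilde X/\sigma_X,\ \sigma_X\tilde Y/\|\tilde X\varepsilon\|_2)$ changes neither $T_n$, nor the selection rule, nor the ratios \eqref{ratios}, nor $t_j$. In the proofs of the propositions and of the corollary we therefore assume, with $W=X\varepsilon$, that
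\[
\E X=\E\varepsilon=\E W=0,\qquad \E X^2=\E W^2=1 .
\]
Then $\E\varepsilon^2=\omega^2$, $\E X^4=\kappa^2$, $\E|W|^3=\rho$, $\E W^4=\lambda^2$ and $V=|W|_n$. Set
\[
S=\sqrt n\,\overline W,\qquad N=\sqrt n\,\overline{u\varepsilon}=S-\sqrt n\,\overline X\,\overline\varepsilon .
\]
Whenever $s$ and $D$ are positive,
\begin{equation}\label{ratio}
\sqrt n(\hat\tau-\tau)=N/s^2,\qquad T_n=N/D .
\end{equation}

\subsection{Proofs of Lemmas \ref{half} and \ref{resid}}\label{pflemmas}

\begin{proof}[Proof of Lemma \ref{half}]
Split $\{1,\dots,n\}$ into sets $I$ and $J$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Both sizes are at least $4n/9$. Let $Q_I$ and $Q_J$ be the values of $Q$ at the means of the $Z_i$ over $I$ and over $J$. As $\overline Z_n$ is a convex combination of these two means, $Q(\overline Z_n)\le\max(Q_I,Q_J)$. If exactly one of the inequalities $T\le x$ and $S\le x$ holds, then $|S-x|\le|T-S|$. Therefore
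\[
|\Prob(T\le x)-\Prob(S\le x)|\le\Prob(B^c)+\Prob(|S-x|\le Q_I)+\Prob(|S-x|\le Q_J).
\]
Condition on $(W_i,Z_i)_{i\in I}$. The event $|S-x|\le Q_I$ then confines $|J|^{-1/2}\sum_{i\in J}W_i$ to a fixed interval of length $2\sqrt{n/|J|}\,Q_I\le3Q_I$. By Theorem \ref{BE},
\[
\Prob(|S-x|\le Q_I)\le\frac{3\,\E Q_I}{\sqrt{2\pi}}+\frac{2\rho}{\sqrt{|J|}}\le1.2\,\delta+\frac{3\rho}{\sqrt n}.
\]
The same bound holds with $I$ and $J$ exchanged. It remains to add $\Delta(S)\le\rho/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{resid}]
We have $\hat\varepsilon_i=\varepsilon_i-\overline\varepsilon-(\hat\tau-\tau)u_i$ and $\tilde X_i-u_i=\overline X-\E X$. Hence
\[
\tilde X_i\varepsilon_i-u_i\hat\varepsilon_i=(\overline X-\E X)\,\varepsilon_i+\overline\varepsilon\,u_i+(\hat\tau-\tau)\,u_i^2 .
\]
Apply the triangle inequality for $|\cdot|_n$.
\end{proof}

\subsection{Proof of Proposition \ref{main}}\label{pfmain}

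\paragraph{Step 1: numerator and denominator.}
This step only requires $\kappa<\infty$. Let $A=\{|s^2-1|\le1/2\}$ and
\[
L=\max\big(1,\ |S|,\ \sqrt n|\overline X|\big),\qquad
R=\max\Big(\frac{\sqrt n|\overline\varepsilon|}{\omega},\ \frac{|\varepsilon|_n}{\omega},\ \frac{|X^2|_n}{\kappa}\Big).
\]
Each of the six entries has second moment 1, so $\E L^2\le3$ and $\E R^2\le3$. Also $s^2=\overline{X^2}-(\overline X)^2$, so $\E|s^2-1|\le\kappa/\sqrt n+1/n\le2\kappa/\sqrt n$. The Cauchy--Schwarz and Markov inequalities give
\begin{equation}\label{first}
\E(LR)\le3,\qquad\Prob(A^c)\le4\kappa/\sqrt n .
\end{equation}
For the numerator,
\begin{equation}\label{num}
\sqrt n\,|N-S|=n|\overline X|\,|\overline\varepsilon|\le\omega LR .
\end{equation}
For the denominator, work on $A$ and put $h=|u^2|_n/s^2$. Since $\sum u_i^4\le(\sum u_i^2)^2$, we have $h\le\sqrt n$. Next, $u_i^2=X_i^2-\overline X(X_i+u_i)$, and both $|\overline X|$ and $s$ are at most $|X|_n$. Thus
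\begin{equation}\label{u2}
|u^2|_n\le|X^2|_n+2|X|_n^2\le3|X^2|_n ,
\end{equation}
and $h\le6\kappa R$. By Lemma \ref{resid}, \eqref{ratio} and \eqref{num}, on $A$,
\begin{align}
\sqrt n\,|D-V|&\le\sqrt n|\overline X|\,|\varepsilon|_n+\sqrt n|\overline\varepsilon|\,s+|S|\,h+|N-S|\,h\notag\\
&\le\omega LR+2\omega R+6\kappa LR+\omega LR\ \le\ (4\omega+6\kappa)LR .\label{den}
\end{align}

\paragraph{Step 2: a convex bound for the remainder.}
Let $\Gamma=\sqrt n\,|\overline{W^2}-1|/\lambda$, so that $\E\Gamma^2\le1$. As $|V-1|\le|V^2-1|$, inequality \eqref{den} gives
\[
\sqrt n\,|D-1|\le\lambda\Gamma+(4\omega+6\kappa)LR\qquad\text{on }A .
\]
By \eqref{first} and Markov's inequality, the event $B=A\cap\{D\ge1/2\}$ satisfies
\begin{equation}\label{bad}
\Prob(B^c)\le\frac{4\kappa+2(\lambda+18\theta)}{\sqrt n}\le\frac{2\lambda+40\,\theta}{\sqrt n}.
\end{equation}
On $B$ we have $|T_n-S|\le2|N-S|+2|S|\,|D-1|$. Since $L\ge\max(1,|S|)$, it follows that
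\[
|T_n-S|\le\frac{2\lambda|S|\Gamma+(10\omega+12\kappa)L^2R}{\sqrt n}
\le\frac{\lambda(S^2+\Gamma^2)+\theta(2L^4+18R^2)}{\sqrt n}.
\]
Take $Z_i=(W_i,W_i^2,X_i,X_i^4,\varepsilon_i,\varepsilon_i^2)$. In terms of $z=\overline Z_n$,
\[
S^2=nz_1^2,\quad\Gamma^2=\frac{n(z_2-1)^2}{\lambda^2},\quad
L^4=\max(1,n^2z_1^4,n^2z_3^4),\quad
R^2=\max\Big(\frac{nz_5^2}{\omega^2},\frac{z_6}{\omega^2},\frac{z_4}{\kappa^2}\Big).
\]
These four functions are nonnegative and convex on $\R^6$. The last bound on $|T_n-S|$ therefore has the form $Q(\overline Z_n)$ required in Lemma \ref{half}.

\paragraph{Step 3: conclusion.}
We may assume $\sqrt n\ge20(\lambda+\kappa)$, since otherwise the claimed bound exceeds 1. Let $m$ be $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, so that $n/m\le9/4$. Evaluate the four functions at $z=\overline Z_m$, and bound each maximum by a sum. Recall that the mean of $m$ independent copies of a standardized variable $\zeta$ has fourth moment at most $(3+\E\zeta^4/m)/m^2$. The four expectations are then at most, in order,
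\[
\frac94,\qquad\frac94,\qquad1+\frac{81}{16}\Big(6+\frac{\lambda^2+\kappa^2}{m}\Big)\le32,\qquad\frac94+2 .
\]
We can thus take $\delta=(4.5\lambda+141\theta)/\sqrt n$. Lemma \ref{half}, \eqref{bad} and $\rho\le\lambda$ give
\[
\sqrt n\,\Delta(T_n)\le7\lambda+2.4\,(4.5\lambda+141\theta)+2\lambda+40\theta\le20\lambda+400\theta .
\]
This proves Proposition \ref{main}.\qed

\subsection{Proof of Corollary \ref{cor}}\label{pfcor}

We only need to read three terms in the definitions of \cite[Subsection 5.2]{DTT}; all the others are nonnegative. The constant $H_1$ contains the summand $1/(\sqrt{2\pi}K)$, and the eighth entry of the minimum defining $K$ shows that $K\le1/(4\lambda)$. Hence $H_1\ge1.59\,\lambda$. Both $H_2$ and $G_1$ contain the summands
\[
64\sqrt2\,\rho\ge90\rho\qquad\text{and}\qquad
\frac{1152\,\|\tilde X\|_4^4\,\sigma_Y}{\sigma_X^3\|\tilde X\varepsilon\|_2}\ge1152\,\kappa^2\omega,
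\]
where we used $\sigma_Y\ge\sigma_\varepsilon$.

By the Cauchy--Schwarz inequality, $1=(\E W^2)^2\le\E|W|\,\E|W|^3\le\omega\rho$. Thus $a\rho+b\kappa^2\omega\ge2\sqrt{ab}\,\kappa$ for all $a,b\ge0$. This gives $H_2\ge640$, and also
\begin{equation}\label{compare}
\min(H_2,G_1)\ge33\rho+(57\rho+752\kappa^2\omega)+400\kappa^2\omega\ge33\rho+400\,\theta .
\end{equation}
If $\sqrt n\le640$, then $H_2/\sqrt n\ge1$ and there is nothing to prove. Otherwise $\log n\ge12.9$, so $H_1\log n+H_2\ge20\lambda+400\theta$, and Proposition \ref{main} applies.\qed

\subsection{Proof of Proposition \ref{six}}

Below, $C$ denotes constants with the dependence allowed in the statement. Let $\ell=\sqrt{\log n}$, and let $F$ be the part of $A$ on which
\[
\max\big(|S|,\sqrt n|\overline X|,\sqrt n|\overline\varepsilon|/\omega\big)\le\ell,\qquad
|\varepsilon|_n\le2\omega,\qquad|X^2|_n\le2\kappa,\qquad V\ge3/4 .
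\]
Then $\Prob(F^c)\le C/\sqrt n$. For $A$ this is \eqref{first}. For the first condition, use Theorem \ref{BE} and the Gaussian bound. For the other three, use \eqref{vbe} with $\xi=\varepsilon^2/\omega^2$, $X^4/\kappa^2$ and $W^2$.

On $F$ we have $|N-S|\le\omega\ell^2/\sqrt n$, hence $|N|\le C\ell$. Lemma \ref{resid}, \eqref{ratio} and \eqref{u2} then give $|D-V|\le C\ell/\sqrt n$. We may assume that this bound is at most $1/4$, the remaining values of $n$ being absorbed in the final constant. So $D\ge1/2$ on $F$, and
\[
\Big|T_n-\frac SV\Big|\le\frac{|N-S|}{D}+\frac{|S|\,|D-V|}{DV}\le\frac{C\log n}{\sqrt n}.
\]
Since $\Phi$ is Lipschitz, $\Delta(T_n)\le\Delta(S/V)+Cn^{-1/2}\log n+\Prob(F^c)$. Theorem \ref{BG} finishes the proof.\qed

\subsection{Proof of Proposition \ref{ssp}}

Fix $j\in\M^*$ and drop it from the notation. By the union bound, it is enough to show that $\Prob(j\notin\widehat\M)$ is at most the $j$-th summand. We may assume $n\ge9$ and $t>\gamma$. After normalization, $t=\sqrt n|\tau|/(2\sqrt2)$.

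On $A\cap\{|D-1|\le2/5\}$, the selection statistic equals $|\sqrt n\,\tau s^2+N|/D$. If it is less than $\gamma$, then
\[
|N|>\sqrt n|\tau|/2-\sqrt2\,\gamma=\sqrt2\,(t-\gamma).
\]
Now $|N-S|\le\sqrt n\,\big(\omega(\overline X)^2+(\overline\varepsilon)^2/\omega\big)/2$. Lemma \ref{half} applies with $Z_i=(X_i,\varepsilon_i)$ and $\delta=9\omega/(4\sqrt n)$, and gives $\Delta(N)\le(7\rho+5.4\,\omega)/\sqrt n$. Hence
\[
\Prob\big(|N|>\sqrt2(t-\gamma)\big)\le e^{-(t-\gamma)^2}+\frac{14\rho+11\omega}{\sqrt n}.
\]
To bound the exceptional event, note that $|V-1|>1/5$ forces $|V^2-1|>9/25$. By \eqref{vbe}, \eqref{first} and \eqref{den},
\[
\Prob(A^c)+\Prob\big(|V-1|>\tfrac15\big)+\Prob\big(A\cap\{|D-V|>\tfrac15\}\big)\le\frac{4\kappa+19\rho+90\,\theta}{\sqrt n}.
\]
Adding the last two bounds gives the result.\qed

\subsection{Proof of Proposition \ref{fpr}}

For $j\in\M_0$ we have $\tau_j=0$, so $j$ is selected exactly when $|T_{n,j}|\ge\gamma$. The probability of this event differs from $2(1-\Phi(\gamma))=q$ by at most $2\Delta(T_{n,j})$. Average over $j\in\M_0$ and apply Proposition \ref{main}.\qed

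\end{document}
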